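\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{Certified Global Optimization of Coupled Black Boxes:\\
The Sharp Margin for Competing with the Best Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To determine how many evaluations a rigorous global guarantee requires in distributed derivative-free optimization, we study a sum of $N$ black-box functions under known coupling constraints. Each function lies in a known convex, symmetric class bounded by $R$. The benchmark on each instance is the cheapest set of evaluations, chosen with full knowledge of the functions, that proves a lower bound within $\epsilon_0$ of the optimal value for the classes enlarged by a \emph{margin} $\kappa$. If $(\kappa-3)\epsilon>2\epsilon_0$, one deterministic algorithm returns a certified $\epsilon$-optimal point at $O(\log(2NR/\epsilon))$ times this cost, with a constant that depends only on $\kappa$ and $\epsilon_0/\epsilon$. This holds for all such classes, block dimensions, couplings and evaluation costs, including parallel time. If $(\kappa-3)\epsilon<2\epsilon_0$, no bound uniform over the classes is possible, even with randomization. At equal accuracies the critical margin is therefore $5$. The logarithm is also necessary. The general algorithm is efficient in evaluations only. For kernel classes, we give an explicit randomized method that uses a global solver for its acquisition function and attains a logarithmic factor in expected total evaluations throughout the same region. With larger margins, explicit methods also cover nonsmooth Lipschitz blocks, and attain a polylogarithmic factor in parallel evaluation time.
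\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

Large engineering models are often assembled from simulators that return function values and nothing else. Derivative-free optimization (DFO) of the assembled model becomes expensive as the dimension grows, which makes it attractive to sample the simulators separately and in parallel. Fasiku and Tang \cite{ft2025} do so by placing trust-region solvers inside the two-level alternating direction method of multipliers (ADMM) of \cite{sun2023}. Their analysis concerns stationary points and, for nonsmooth blocks, assumes that the trust-region radius bounds a Clarke subgradient. They name three open directions: global optimization with rigorous lower bounds built from samples, explicit rates, and surrogates that save evaluations.

These directions lead to a common question. On every instance there is a cheapest way to distribute samples among the blocks so that they prove a given lower bound. It depends on the coupling and on the unknown functions, since accuracy in one block can be traded for accuracy in another. \emph{Can a method that does not know the functions do nearly as well?} Worst-case rates do not answer this question, because they do not separate easy instances from hard ones.

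\subsection{Problem Description}

We consider the problem of \cite{ft2025}, with domains attached to the variables:
\begin{equation}\label{eq:problem}
\min_{x_i\in D_i,\ \bar x\in\bar D}\ \sum_{i=1}^N f_i(x_i)+g(\bar x)
\qquad\text{s.t.}\qquad \sum_{i=1}^N A_ix_i+B\bar x=b .
\end{equation}
Each $f_i$ can be evaluated exactly at points of $D_i$. The other data are known, and $g$ is bounded below. A black-box $g$ can be counted as one more block. Let $X\neq\emptyset$ be the set of $x=(x_1,\dots,x_N)$ that admit a feasible $\bar x$, and let $G(x)$ be the infimum of $g$ over those $\bar x$. Writing $f=(f_1,\dots,f_N)$, we obtain
\begin{equation}\label{eq:reduced}
F_f^*=\inf_{x\in X}F_f(x),\qquad F_f(x)=G(x)+\sum_{i=1}^N f_i(x_i).
\end{equation}
Our upper bounds use only \eqref{eq:reduced}, so known nonlinear and integer constraints are allowed too.

A \emph{batch} $S=(S_1,\dots,S_N)$ consists of finite sets $S_i\subseteq D_i$. Evaluating it has a known cost $c(S)\in[0,\infty]$, and the cost of a run is the sum over its batches. Three examples are:
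\begin{itemize}
\item the \emph{total count} $\sum_i|S_i|$;
\item the \emph{parallel time} $\max_i|S_i|$, with one processor per block, which corresponds to the maximum per-block count reported in \cite{ft2025};
\item the least number of feasible points whose blocks cover $S$, for a system that can only be run as a whole.
\end{itemize}
Computation with known data is not charged.

\subsection{Relevant Literature}

For one Lipschitz function of one variable, Hansen, Jaumard and Lu \cite{hjl} showed that Piyavskii's method \cite{piyavskii} is within a constant factor of the best possible sample set. Baran and Demaine \cite{baran} proved a tight logarithmic factor for proximity problems on Lipschitz curves. The closest work to ours is that of Bachoc, Cesari and Gerchinovitz \cite{bcg}, who characterized the cost of certifying a single Lipschitz function in $d$ dimensions by an integral, up to a logarithm. It was extended to multiple fidelities in \cite{montbrun} and sharpened in \cite{zhao}. The comparison in \cite{bcg} needs the known Lipschitz constant to exceed the true one, and its constants are exponential in $d$. It allows any margin above $1$. We require a larger margin and obtain constants that depend on neither the dimension nor the class.

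For structured problems, Fasiku and Tang \cite{ft2026} recently proposed a data-driven spatial branch-and-bound method for partially separable black boxes. Gr\"ubel et al.\ \cite{grubel} gave a worst-case iteration bound for mixed-integer problems with several Lipschitz nonlinearities. Kernel surrogates were combined with ADMM in \cite{kp}. For a single function observed without noise, near-optimal worst-case rates are known for standard kernels \cite{bull,iwazaki}, including for the confidence-bound rule of \cite{srinivas,lyu}.

Several of our ingredients have earlier sources. Querying the certificate of an input that is consistent with the data is a classical device for decision trees \cite{buhrman}. Measuring uncertainty by functions that vanish on the samples is standard in information-based complexity \cite{tww}, and repeated experimental design is used for linear bandits \cite{fiez}. The explicit methods use proportional random selection as in \cite{pitt}, load-dependent prices as in \cite{awerbuch}, and the fact that a kernel error bound can be updated before the values arrive \cite{desautels}. The two halves of Lemma~\ref{lem:useful} are related to the analyses of online facility location \cite{meyerson} and of greedy reduced bases \cite{devore}.

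\subsection{Summary of Contributions}

All statements below concern known, bounded, convex and symmetric classes. They compare a run at accuracy $\epsilon$ with the best certificate of margin $\kappa$ and accuracy $\epsilon_0$ for the same instance.

\textbf{1. One guarantee for all classes, couplings and costs.}
If $(\kappa-3)\epsilon>2\epsilon_0$, the overhead is logarithmic (Theorem~\ref{thm:main}). For $\kappa=7$ and $\epsilon_0=\epsilon$ it is at most $4\lceil\log_3(8NR/\epsilon)\rceil$. We claim no bound on the arithmetic cost of this algorithm.

\textbf{2. Sharpness.}
If $(\kappa-3)\epsilon<2\epsilon_0$, there are classes with two-point certificates on which optimization needs arbitrarily many evaluations (Theorem~\ref{thm:margin}). The logarithm is already needed for smooth univariate blocks (Theorem~\ref{thm:log}). The boundary $(\kappa-3)\epsilon=2\epsilon_0$ is left open.

\textbf{3. Explicit methods for kernel and Lipschitz blocks.}
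Given a global solver for explicit acquisition functions, a simple sampling rule attains a logarithmic overhead in the expected total count (Theorem~\ref{thm:explicit}). At equal accuracies it needs $\kappa>5$ for kernel blocks, and $\kappa>9$ if Lipschitz blocks are present. A parallel version attains a polylogarithmic overhead in parallel time for $\kappa>9$ and $\kappa>17$, respectively. With one kernel block the rule is noise-free confidence-bound Bayesian optimization, which thus has an instance-wise guarantee for every continuous kernel on a compact domain.

Section~\ref{sec:prelim} defines certificates and surrogates, and Section~\ref{sec:algo} contains the algorithms and proofs. Section~\ref{sec:examples} treats the test problems of \cite{ft2025}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Function Classes and Certificates}

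Finitely many values imply no lower bound without prior information. We express that information as follows.

\begin{assumption}\label{ass:class}
Each $f_i$ belongs to a known convex set $K_i=-K_i$ of functions $D_i\to[-R,R]$.
\end{assumption}

Bounded balls of Lipschitz, H\"older, Sobolev, analytic and reproducing-kernel spaces qualify, and the blocks may be of different types. We put $K=K_1\times\dots\times K_N$ and $\gamma(x)=F_f(x)-F_f^*$. Throughout, $0<\epsilon\le NR$, $\epsilon_0>0$ and $\kappa\ge1$. Convexity and symmetry give
\begin{equation}\label{eq:minkowski}
sK\pm s'K=(s+s')K\qquad(s,s'\ge0).
\end{equation}

A \emph{certified $\epsilon$-solution} is a point $\hat x\in X$ with numbers $\LB$ and $\UB\le\LB+\epsilon$ such that
\[
\LB\le F_h^*\le F_h(\hat x)\le\UB
\]
for every $h\in K$ that agrees with the observed values.

\begin{definition}
A batch $S$ is a \emph{$(\kappa,\epsilon_0)$-certificate} for $f\in K$ if $F_h^*\ge F_f^*-\epsilon_0$ for every $h\in\kappa K$ that agrees with $f$ on $S$. We write $\OPT(f)$ for the infimum of $c(S)$ over these batches, rounded up to $1$ if it is smaller.
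\end{definition}

Consider any method that works with bounds overestimated by the factor $\kappa$ and returns a certified $\epsilon_0$-solution for the class $\kappa K$. The set of all its samples is a $(\kappa,\epsilon_0)$-certificate. The three costs listed above are subadditive, so for each of them such a method pays at least $\OPT(f)$, unless it evaluates nothing. This holds even if the method was designed for the particular instance.

\subsection{Lipschitz and Kernel Surrogates}

The next assumption is needed only for the explicit methods.

\begin{assumption}\label{ass:explicit}
The $D_i$ are compact metric spaces, $X$ is compact, and $G$ is lower semicontinuous. Each block is of one of two types.
\begin{itemize}
\item \emph{Lipschitz:} $K_i$ consists of all $1$-Lipschitz functions $D_i\to[-R,R]$.
\item \emph{Kernel:} $K_i$ is the unit ball of a reproducing-kernel Hilbert space whose kernel $k_i$ is continuous and satisfies $k_i(u,u)\le R^2$.
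\end{itemize}
\end{assumption}

Other Lipschitz constants, H\"older exponents and norm bounds are absorbed into the metric or the kernel. We set $\nu=1$ if all blocks are of kernel type, and $\nu=2$ otherwise.

For a Lipschitz block, let $m_i$ be the average of the largest and smallest members of $K_i$ that fit the data on $S_i$, and put
\[
\sigma_i(u,S_i)=\min\{R,\dist(u,S_i)\}.
\]
For a kernel block, let $m_i$ be the minimum-norm interpolant, write $\phi_i(u)=k_i(u,\cdot)$, and put
\[
\sigma_i(u,S_i)=\dist\bigl(\phi_i(u),\operatorname{span}\phi_i(S_i)\bigr).
\]
This is the usual posterior standard deviation. In both cases $|f_i(u)-m_i(u)|\le\sigma_i(u,S_i)\le R$, and $\sigma_i$ depends on the sample locations only. Hence
\begin{equation}\label{eq:model}
|F_f-M|\le U,\qquad M(x)=G(x)+\sum_i m_i(x_i),\qquad U(x)=\sum_i\sigma_i(x_i,S_i).
\end{equation}

\begin{lemma}[Accuracy of a certificate]\label{lem:cert}
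Under Assumption~\ref{ass:explicit}, every $(\kappa,\epsilon_0)$-certificate $S^*$ for $f\in K$ satisfies
\[
(\kappa-1)\sum_i\sigma_i(x_i,S_i^*)\le\gamma(x)+\epsilon_0\qquad(x\in X).
\]
\end{lemma}

\begin{proof}
For each $i$ there is $e_i\in K_i$ that vanishes on $S_i^*$ and has $e_i(x_i)=\sigma_i(x_i,S_i^*)$. For a Lipschitz block, take $\max\{0,\sigma_i(x_i,S_i^*)-\dist(\cdot,x_i)\}$. For a kernel block, normalize the component of $\phi_i(x_i)$ orthogonal to $\phi_i(S_i^*)$, or take $0$ if that component vanishes. By \eqref{eq:minkowski}, $h=f-(\kappa-1)e$ lies in $\kappa K$. It agrees with $f$ on $S^*$, so $F_h(x)\ge F_f^*-\epsilon_0$, which is the claim.
\end{proof}

\section{Proposed Algorithms}\label{sec:algo}

\subsection{Overview}

Algorithm~\ref{alg:general} has two levels. The outer level doubles a budget $\Theta$. The inner level picks an instance $h$ that fits the data and has a certificate within the budget, and then evaluates the \emph{true} functions on that certificate. The values will usually refute $h$. The batch is useful nonetheless, because a certificate with a margin limits the difference of any two instances that agree on it.

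The choice of $h$ is \emph{pessimistic}: its optimal value is nearly the largest available. As a result, all batches of the last outer iteration reduce the uncertainty at the point that is eventually returned.

Suppose $(\kappa-3)\epsilon>2\epsilon_0$, and define
\begin{equation}\label{eq:parameters}
t=\frac{\kappa-1}{2}>1,\quad
\delta=\epsilon-\frac{\epsilon_0}{t-1}>0,\quad
\eta=\frac{(t-1)\delta}{2(t+1)},\quad
T=\left\lceil\frac{\log(4NR/\delta)}{\log t}\right\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{Two-level pessimistic certificate search}\label{alg:general}
$V\leftarrow K$\;
\For{$\Theta=1,2,4,\dots$}{
 \For{$r=1,\dots,T+1$}{
  Let $\mathcal C$ be the set of pairs $(h,S)$ such that $h\in V$, $S$ is a $(\kappa,\epsilon_0)$-certificate for $h$, and $c(S)\le\Theta$\;
  \lIf{$\mathcal C=\emptyset$}{go to the next $\Theta$}
  \eIf{$r\le T$}{
   Choose $(h^r,S^r)\in\mathcal C$ with $F^*_{h^r}\ge\sup_{(h,S)\in\mathcal C}F_h^*-\eta$\;
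   Evaluate $f$ on $S^r$, and set $V\leftarrow\{h\in V: h=f\text{ on }S^r\}$\;
  }{
   Put $\ell(x)=\inf_{h\in V}F_h(x)$ and $\LB=\inf_X\ell$\;
   Choose $\hat x\in X$ with $\ell(\hat x)\le\LB+\eta$\;
   \Return{$\hat x$, $\LB$ and $\UB=\sup_{h\in V}F_h(\hat x)$}\;
  }
 }
}
\end{algorithm}

\subsection{Convergence Analysis of Algorithm~\ref{alg:general}}

Assumption~\ref{ass:class} is in force. Fix an outer iteration. Let $V_0\supseteq V_1\supseteq\cdots$ be the values of $V$ at its start and after each of its batches. All of them contain $f$. Define the lower envelope and the width
\[
\ell_r(x)=\inf_{h\in V_r}F_h(x),\qquad
w_r(x)=\sup_{h,h'\in V_r}\bigl(F_h(x)-F_{h'}(x)\bigr).
\]
Then $\ell_r$ is nondecreasing in $r$, and $w_0\le2NR$.

\begin{lemma}[Contraction of the inner iterations]\label{lem:contract}
After batch $r$, every $x\in X$ satisfies
\[
t\,w_r(x)\le w_{r-1}(x)+\ell_{r-1}(x)-F^*_{h^r}+\epsilon_0 .
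\]
\end{lemma}

\begin{proof}
Let $h,h'\in V_r$. They agree with each other on $S^r$, so $h^r-t(h-h')$ agrees with $h^r$ on $S^r$. By \eqref{eq:minkowski} it belongs to $(1+2t)K=\kappa K$. Since $S^r$ is a certificate for $h^r$,
\[
F_{h^r}(x)-t\bigl(F_h(x)-F_{h'}(x)\bigr)\ge F^*_{h^r}-\epsilon_0 .
\]
Taking the supremum over $h,h'$ gives $t\,w_r(x)\le F_{h^r}(x)-F^*_{h^r}+\epsilon_0$. Finally, $h^r\in V_{r-1}$ implies $F_{h^r}(x)\le\ell_{r-1}(x)+w_{r-1}(x)$.
\end{proof}

\begin{lemma}[Accuracy at termination]\label{lem:accuracy}
If Algorithm~\ref{alg:general} returns, at whatever budget, then its output is a certified $\epsilon$-solution.
\end{lemma}

\begin{proof}
The bounds $\LB$ and $\UB$ are valid by construction. At $r=T+1$ the set $\mathcal C$ contains some pair $(h,S)$ with $h\in V_T$. This pair was also available at each $r\le T$ of the same outer iteration. Hence $\LB\le F_h^*\le F^*_{h^r}+\eta$, and
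\[
\ell_{r-1}(\hat x)\le\ell_T(\hat x)\le\LB+\eta\le F^*_{h^r}+2\eta\qquad(1\le r\le T).
\]
Lemma~\ref{lem:contract} now gives $t\,w_r(\hat x)\le w_{r-1}(\hat x)+\epsilon_0+2\eta$. Iterating and using \eqref{eq:parameters},
\[
\UB-\LB\le w_T(\hat x)+\eta
\le\frac{2NR}{t^T}+\frac{\epsilon_0}{t-1}+\frac{t+1}{t-1}\,\eta
\le\frac\delta2+\frac{\epsilon_0}{t-1}+\frac\delta2=\epsilon.\qedhere
\]
\end{proof}

The two lemmas yield the main result.

\begin{theorem}[Logarithmic overhead]\label{thm:main}
Let Assumption~\ref{ass:class} hold, and let $(\kappa-3)\epsilon>2\epsilon_0$. For every cost function $c$ and every $f\in K$ with $\OPT(f)<\infty$, Algorithm~\ref{alg:general} returns a certified $\epsilon$-solution at cost at most
\[
4\left\lceil\frac{\log(4NR/\delta)}{\log((\kappa-1)/2)}\right\rceil\OPT(f),
\qquad\text{where }\ \delta=\epsilon-\frac{2\epsilon_0}{\kappa-3}.
\]
\end{theorem}

\begin{proof}
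Once $\Theta>\OPT(f)$, the true instance and one of its certificates remain in $\mathcal C$ throughout the inner loop, so the algorithm returns. The first such budget is at most $2\OPT(f)$, and the budgets up to it sum to at most $4\OPT(f)$. Each outer iteration costs at most $T\Theta$. Lemma~\ref{lem:accuracy} gives the accuracy.
\end{proof}

\begin{remark}
Apart from boundedness, the proof uses only that $K$ is convex and symmetric, that $F_h(x)$ is affine in $h$, and that the observations are linear in $h$. It therefore applies unchanged when some blocks return gradients, or when only the sum of the blocks is observed.
\end{remark}

\subsection{Sharpness}

The condition in Theorem~\ref{thm:main} cannot be relaxed beyond its boundary, however large an overhead is accepted.

\begin{theorem}[Necessity of the margin]\label{thm:margin}
Let $(\kappa-3)\epsilon<2\epsilon_0$, and let $J\ge3$ be an integer. There is a problem \eqref{eq:problem} with one Lipschitz block, $g=0$ and $\epsilon<R\le2\epsilon$, and there are $f^1,\dots,f^J\in K$, with the following properties.
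\begin{itemize}
\item[(i)] Each $f^j$ has a $(\kappa,\epsilon_0)$-certificate of two points, one of which is its minimizer.
\item[(ii)] For every randomized algorithm that makes at most $Q$ evaluations, there is a $j$ such that it returns an $\epsilon$-optimal point of $f^j$ with probability at most $(Q+1)/J$.
\end{itemize}
\end{theorem}

\begin{proof}
By hypothesis, there is $a\in(\epsilon/2,\epsilon]$ with $(\kappa-3)a\le\epsilon_0$. Let $D_1=\{u_1,\dots,u_J,v_1,\dots,v_J\}$. Join $u_i$ to $v_l$ by an edge of length $a$ whenever $i\ne l$, and use the shortest-path metric. Take $R=2a$, and impose $x_1=\bar x\in\bar D=\{u_1,\dots,u_J\}$. Define
\[
f^j(u_j)=-2a,\qquad f^j(v_j)=a,\qquad
f^j(u_i)=0,\quad f^j(v_i)=-a\quad(i\ne j).
\]
The values at the two ends of each edge differ by exactly $a$, so $f^j\in K$. The optimal value is $-2a$, and $u_j$ is the only $\epsilon$-optimal point.

If $h\in\kappa K$ agrees with $f^j$ on $\{u_j,v_j\}$, then for $i\ne j$,
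\[
h(u_i)\ge h(v_j)-\kappa a=-2a-(\kappa-3)a\ge-2a-\epsilon_0 .
\]
This proves (i).

For (ii), fix the random choices of the algorithm, and answer $0$ at every $u_i$ and $-a$ at every $v_i$, for up to $Q$ evaluations. These evaluations and the output, if any, involve at most $Q+1$ indices. For every other $j$, the run on $f^j$ is identical and fails. Averaging over $j$ and the random choices proves (ii).
\end{proof}

\begin{remark}
The domain can be made an interval. Replace the vertices by unit tent functions with disjoint supports, those of the $u_i$ in $X=[0,1]$ and those of the $v_i$ in $(1,2]$, and use the vertex values as coefficients. The resulting class satisfies Assumption~\ref{ass:class}. An evaluation reveals at most one coefficient, so the same proof applies.
\end{remark}

\begin{theorem}[Necessity of the logarithm]\label{thm:log}
Let $\kappa\ge2$ and $\epsilon\le N/2$. Take $X=[-1,1]^N$ and $G(x)=\kappa\|x\|_2^2$, and let $K_i$ consist of the functions $[-1,1]\to[-1,1]$ with $1$-Lipschitz derivative. There is a finite family of instances, each with a $(\kappa,\epsilon_0)$-certificate of two points per block, with the following property. A randomized algorithm that finds an $\epsilon$-optimal point with probability at least $1/2$ on every member makes, on some member, at least
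\[
N\left(c_0\,\frac{\log(N/\epsilon)}{\log\kappa}-2\right)
\]
evaluations in expectation. Here $c_0>0$ is an absolute constant.
\end{theorem}

\begin{proof}
\textbf{Construction.}
Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(u)=u$ on $[-\frac12,\frac12]$. Fix $\beta\in(0,\frac12]$ with $\beta|\psi''|\le1$, so that also $\beta|\psi|\le\frac12$. Put $\rho=\beta/(4\kappa)\le1/16$, and let $s\ge0$ be the largest integer with $\rho^{2s}\ge2\epsilon/N$. In each block, draw independent uniform signs $\xi_0,\dots,\xi_{s-1}$, and set
\[
z_0=0,\qquad z_{k+1}=z_k+2\xi_k\rho^{k+1},\qquad I_k=[z_k-\rho^k,z_k+\rho^k],
\]
\[
f_i(u)=-\sum_{k<s}\beta\xi_k\rho^{2k}\,\psi\bigl((u-z_k)/\rho^k\bigr).
\]
The two possible intervals $I_{k+1}$ are disjoint. They lie in the interior of the middle half of $I_k$, where term $k$ is affine. The second derivatives of the terms therefore have disjoint supports, and $|f_i''|\le1$. Also $|f_i|\le\frac12\sum_k\rho^{2k}\le1$, so $f_i\in K_i$.

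Let $\Phi(u)=\kappa u^2+f_i(u)$. Completing the square once for each term shows that $\Phi(u)-\kappa(u-z_s)^2$ is constant on $I_s$. Since $\Phi''\ge2\kappa-1\ge2$, we obtain
\begin{equation}\label{eq:growth1}
\Phi(u)-\Phi(z_s)\ge(u-z_s)^2\qquad(|u|\le1).
\end{equation}

\textbf{Certificate.}
Suppose $h_i\in\kappa K_i$ agrees with $f_i$ at $z_s$ and $z_s+\tau$. Rolle's theorem gives $|h_i'(z_s)-f_i'(z_s)|\le(\kappa+1)\tau$. The function $\kappa u^2+h_i(u)$ is $\kappa$-strongly convex, so its minimum is at least $\Phi(z_s)-(\kappa+1)^2\tau^2/(2\kappa)$. For small $\tau>0$, this is at least $\Phi(z_s)-\epsilon_0/N$.

\textbf{Lower bound.}
Let $Q$ be the number of evaluations, and let the algorithm make $N$ more at its output. We answer an evaluation at $u$ by revealing signs. While the block has $k<s$ revealed signs and $u\in I_k$, we reveal $\xi_k$. The revealed signs determine $f_i(u)$. After each new sign, the process continues with conditional probability at most $1/2$. The expected total number of revealed signs is thus at most $2(\E Q+N)$.

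By \eqref{eq:growth1} and the choice of $s$, an $\epsilon$-optimal point lies in $I_s$ in at least $N/2$ blocks. In these blocks all $s$ signs are revealed. Hence $2(\E Q+N)\ge Ns/4$. The claim follows from $s=\lfloor\log(N/(2\epsilon))/(2\log(4\kappa/\beta))\rfloor$.
\end{proof}

Parallel time is at least the total count divided by $N$. Theorem~\ref{thm:log} therefore shows that the logarithm is needed for both costs.

\subsection{Explicit Algorithms for Kernel and Lipschitz Blocks}

The search over $\mathcal C$ in Algorithm~\ref{alg:general} may be computationally intractable. Under Assumption~\ref{ass:explicit} it can be replaced by a sampling rule. Fix $p\in[1,\infty)$ and start from $S_i=\emptyset$. For $x\in X$ with $U(x)>0$, define:
\begin{quote}
\textsc{Select}$(x)$: draw one block $i$ with probability proportional to
$\sigma_i(x_i,S_i)/(|S_i|+1)^{p-1}$, and add $x_i$ to $S_i$.
\end{quote}
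The numerator favors uncertain blocks, and the denominator relieves busy ones.

Algorithm~\ref{alg:seq} evaluates each point as soon as it is selected. Algorithm~\ref{alg:par} plans a whole batch in an inner loop, which is possible because $U$ needs no function values. Both require global optimization of explicit functions over $X$, as is usual in the analysis of Bayesian optimization.

\begin{algorithm}[ht]
\caption{Lower-bound sampling}\label{alg:seq}
\While{true}{
 Choose $x\in\arg\min_X(M-U)$\;
 \lIf{$2U(x)\le\epsilon$}{\Return{$x$, $\LB=M(x)-U(x)$ and $\UB=M(x)+U(x)$}}
 \textsc{Select}$(x)$, evaluate the new point, and update $M$ and $U$\;
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Two-level parallel sampling}\label{alg:par}
\For{$k=0,\dots,\lceil\log_2(48NR/\epsilon)\rceil-1$}{
 Freeze the function $\Gamma_k=M+U-\min_X(M-U)$\;
 \While{some $x\in X$ has $8U(x)>\Gamma_k(x)+5\epsilon/4$}{
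  \textsc{Select}$(x)$ and update $U$\;
 }
 Evaluate all new points in one batch, and update $M$\;
}
\Return{$x\in\arg\min_X(M-U)$, $\LB=M(x)-U(x)$ and $\UB=M(x)+U(x)$}\;
\end{algorithm}

\subsection{Convergence Analysis of Algorithms~\ref{alg:seq} and~\ref{alg:par}}

Assumptions~\ref{ass:class} and~\ref{ass:explicit} are in force. Fix a batch $S^*$ and numbers $\omega\in(0,R]$ and $\lambda>\nu$. These are used only in the analysis. Call the addition of a point $u$ to $S_i$ \emph{useful} if, just before it,
\begin{equation}\label{eq:useful}
\sigma_i(u,S_i)\ge\lambda\bigl(\sigma_i(u,S_i^*)+\omega\bigr).
\end{equation}

\begin{lemma}[Number of useful samples]\label{lem:useful}
In any sequence of additions to $S_i$, at most $a|S_i^*|$ are useful, where
\[
a=\frac{\log(R/\omega)}{\log(1+\lambda-\nu)}.
\]
\end{lemma}

\begin{proof}
We omit the block index.

\textbf{Case 1 (Lipschitz block).}
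Here $\nu=2$. If $u$ is useful, then $\sigma(u,S^*)<R$, so some $v\in S^*$ has $\dist(u,v)=\sigma(u,S^*)$. Charge the addition to $v$. Since $\sigma(\cdot,S)$ is $1$-Lipschitz, \eqref{eq:useful} gives
\[
\sigma(v,S)\ge\sigma(u,S)-\dist(u,v)\ge(\lambda-1)\bigl(\dist(u,v)+\omega\bigr).
\]
Thus $\sigma(v,S)\ge(\lambda-1)\omega$ before the addition, and the addition divides $\sigma(v,S)$ by at least $\lambda-1$. This quantity starts at no more than $R$ and never increases. If $v$ is charged $j$ times, it follows that $(\lambda-1)^j\le R/\omega$, that is, $j\le a$.

\textbf{Case 2 (kernel block).}
Let $u_1,\dots,u_j$ be useful additions, in order, and let $s_1,\dots,s_j>0$ be the corresponding left-hand sides of \eqref{eq:useful}. The distance from $\phi(u_l)$ to the span of $\phi(u_1),\dots,\phi(u_{l-1})$ is at least $s_l$. These vectors therefore span a $j$-dimensional space $W$, and their parallelepiped has volume at least $\prod_l s_l$.

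Let $H=\operatorname{span}\phi(S^*)$. Let $P$ be the linear map that multiplies $H$ by $\omega/R$ and fixes $H^\perp$. Since $\|\phi(u_l)\|\le R$,
\[
\|P\phi(u_l)\|\le\omega+\sigma(u_l,S^*)\le s_l/\lambda .
\]
The singular values of $P|_W$ lie in $[\omega/R,1]$. At most $|S^*|$ of them are below $1$, because $P$ is an isometry on $W\cap H^\perp$, which has codimension at most $|S^*|$ in $W$. Hadamard's inequality for the image of the parallelepiped gives
\[
(\omega/R)^{|S^*|}\prod_l s_l\le\prod_l\|P\phi(u_l)\|\le\lambda^{-j}\prod_l s_l .
\]
Hence $j\le|S^*|\log(R/\omega)/\log\lambda\le a|S^*|$.
\end{proof}

Write $n=(|S_1|,\dots,|S_N|)$ for the final counts and $n^*=(|S_1^*|,\dots,|S_N^*|)$.

\begin{lemma}[Load bound]\label{lem:load}
Let $\mu>\nu$. Suppose that at every call of \textsc{Select}$(x)$,
\begin{equation}\label{eq:excess}
U(x)\ge\mu\sum_i\bigl(\sigma_i(x_i,S_i^*)+\omega\bigr).
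\end{equation}
Then there are almost surely finitely many calls, and
\[
\E\|n\|_p\le C\,p\log(R/\omega)\,\|n^*\|_p ,
\]
where $C$ depends only on $\mu$ and $\nu$.
\end{lemma}

\begin{proof}
Take $\lambda=(\mu+\nu)/2$ and $q=1-\lambda/\mu>0$. First stop the process after a fixed maximal number of calls, so that all expectations are finite. Give an addition to block $i$ the price $\pi_i=(|S_i|+1)^{p-1}$, computed just before the addition.

Consider one call, and put $Z=\sum_i\sigma_i(x_i,S_i)/\pi_i$. The conditional expectation of its price is $U(x)/Z$. By \eqref{eq:excess}, the blocks in which \eqref{eq:useful} fails contribute at most $\lambda U(x)/\mu$ to $U(x)$. The conditional expectation of the price paid for a useful addition is therefore at least $qU(x)/Z$.

The total price of the run is $\sum_i\sum_{j=1}^{n_i}j^{p-1}\ge\|n\|_p^p/p$. By Lemma~\ref{lem:useful} and H\"older's inequality, the total price of the useful additions is at most
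\[
a\sum_i n_i^*n_i^{p-1}\le a\|n^*\|_p\|n\|_p^{p-1}.
\]
Summing the conditional expectations and applying Jensen's inequality,
\[
\frac qp\,\E\|n\|_p^p\le a\|n^*\|_p\bigl(\E\|n\|_p^p\bigr)^{1-1/p}.
\]
Thus $\E\|n\|_p\le(\E\|n\|_p^p)^{1/p}\le(pa/q)\|n^*\|_p$. Monotone convergence removes the limit on the number of calls.
\end{proof}

\begin{theorem}[Explicit methods]\label{thm:explicit}
Let Assumptions~\ref{ass:class} and~\ref{ass:explicit} hold, and let $S^*$ be any $(\kappa,\epsilon_0)$-certificate for $f$. Consider either
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:seq}, with $(\kappa-1)\epsilon>2\nu(\epsilon+\epsilon_0)$; or
\item[(ii)] Algorithm~\ref{alg:par}, with $\epsilon_0=\epsilon$ and $\kappa>8\nu+1$.
\end{itemize}
Then the algorithm terminates almost surely, its output is always a certified $\epsilon$-solution, and its evaluation counts satisfy
\[
\E\|n\|_p\le C\,p\log(2NR/\epsilon)\,\|n^*\|_p ,
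\]
where $C$ depends only on $\kappa$, $\nu$ and $\epsilon_0/\epsilon$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:model} holds for every member of $K$ that fits the data, so the returned bounds are valid. If $x$ minimizes $M-U$, it also gives
\begin{equation}\label{eq:lcb}
\gamma(x)\le2U(x).
\end{equation}

\textbf{Case (i).}
The stopping test ensures $\UB-\LB\le\epsilon$. At a call of \textsc{Select} we have $2U(x)>\epsilon$. Lemma~\ref{lem:cert} and \eqref{eq:lcb} then give
\[
\sum_i\sigma_i(x_i,S_i^*)\le\frac{U(x)}{\mu_0},\qquad
\mu_0=\frac{\kappa-1}{2(1+\epsilon_0/\epsilon)}>\nu .
\]
Take $\mu=(\mu_0+\nu)/2$ and $\omega=(1/\mu-1/\mu_0)\,\epsilon/(2N)\le R$. Then $N\omega\le(1/\mu-1/\mu_0)U(x)$, so \eqref{eq:excess} holds and Lemma~\ref{lem:load} applies.

\textbf{Case (ii).}
By \eqref{eq:model}, $\Gamma_k\ge\gamma$. The inner test and Lemma~\ref{lem:cert} therefore give \eqref{eq:excess} with $\mu=(\kappa-1)/8>\nu$ and $\omega=\epsilon/(4N(\kappa-1))\le R$. Lemma~\ref{lem:load} proves termination and the bound on the counts.

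It remains to check the accuracy. Let $M_k,U_k$ be the functions after $k$ batches. We claim that
\[
U_k\le\gamma/6+e_k,\qquad e_k=2^{-k}NR+5\epsilon/16 .
\]
This holds for $k=0$. If it holds for $k$, then $M_k-U_k\ge F_f-2U_k\ge F_f^*-2e_k$. Hence
\[
\Gamma_k\le\gamma+2U_k+2e_k\le\tfrac43\gamma+4e_k .
\]
When the inner loop ends, $U_{k+1}\le\gamma/6+e_k/2+5\epsilon/32=\gamma/6+e_{k+1}$, which proves the claim. After the last batch, $e_k\le\epsilon/48+5\epsilon/16=\epsilon/3$. At the returned point, \eqref{eq:lcb} gives $U(x)\le U(x)/3+\epsilon/3$, that is, $2U(x)\le\epsilon$.
\end{proof}

\begin{remark}
For kernel blocks, the condition in (i) is exactly $(\kappa-3)\epsilon>2\epsilon_0$. If also $N=1$ and $G=0$, Algorithm~\ref{alg:seq} is deterministic and is the noise-free confidence-bound rule \cite{lyu}. Theorem~\ref{thm:margin} concerns the family of all classes, and does not exclude a smaller critical margin for kernel classes alone.
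\end{remark}

\subsection{Parameter Tuning}

Algorithms~\ref{alg:seq} and~\ref{alg:par} do not use $\kappa$ or $\epsilon_0$, so only $p$ has to be chosen. Let $\Lambda=\log(2NR/\epsilon)$, and assume the hypotheses of Theorem~\ref{thm:explicit}. With $p=1$, the expected total count is within a factor $O(\Lambda)$ of the best certificate. With $p=1+\ln N$ we have $\|n^*\|_p\le e\|n^*\|_\infty$, so the expected count of the busiest block is within a factor $O(\Lambda\log(2N))$ of the best certificate. Algorithm~\ref{alg:par} uses $O(\Lambda)$ batches, so its expected parallel time is then within a factor $O(\Lambda^2\log(2N))$.

A certificate with a large margin can cost much more than one with a small margin. For Lipschitz blocks of fixed dimension, however, the difference is at most one more logarithm, so any margin above $1$ suffices.

\begin{lemma}[Raising the margin in fixed dimension]\label{lem:raise}
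Under Assumptions~\ref{ass:class} and~\ref{ass:explicit}, let all blocks be of Lipschitz type, with each $D_i$ a set of diameter at most $R$ in a $d$-dimensional normed space. Let $\theta\in(0,1]$, and let $S$ be a $(1+\theta,\epsilon)$-certificate for $f$ with every $S_i$ nonempty. For each $\kappa$, there is a $(\kappa,\epsilon)$-certificate $S'$ for $f$ with $|S_i'|\le C\Lambda|S_i|$, where $C$ depends only on $d$, $\theta$ and $\kappa$.
\end{lemma}

\begin{proof}
Put $\zeta=\theta/(4(\kappa+1))$ and $\omega=\epsilon/(2N(\kappa+1))$. For each $v\in S_i$ and each radius $r=2^{-j}R\ge\omega$ with $j\ge0$, add to $S_i$ a $\zeta r$-net of the ball of radius $r$ about $v$ in $D_i$. Each net needs at most $(1+2/\zeta)^d$ points, which gives the size bound. Choosing the smallest such radius that reaches $u$ from its nearest sample shows that $\sigma_i(u,S_i')\le2\zeta\sigma_i(u,S_i)+\omega$. If $h\in\kappa K$ agrees with $f$ on $S'$, then Lemma~\ref{lem:cert} gives
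\[
F_f(x)-F_h(x)\le(\kappa+1)\sum_i\sigma_i(x_i,S_i')
\le\frac\theta2\sum_i\sigma_i(x_i,S_i)+\frac\epsilon2\le\gamma(x)+\epsilon.\qedhere
\]
\end{proof}

\section{Analytical Examples}\label{sec:examples}

We apply the results to the three test problems of \cite{ft2025}. The bounds are asymptotic, and we report no computations.

\subsection{The ARWHEAD and Rosenbrock functions}

Restrict all variables to $[-2,2]$, and let $N\ge2$ and $\epsilon\le1$. Both functions are sums of $N$ bivariate blocks joined by consensus constraints, with $G=0$. The blocks satisfy
\begin{align*}
(u^2+v^2)^2-4u+3&=(u^2+v^2-1)^2+2\|(u,v)-(1,0)\|^2,\\
100(v-u^2)^2+(1-u)^2&\ge\tfrac1{19}\|(u,v)-(1,1)\|^2,
\end{align*}
where the second line uses $|v-1|\le|v-u^2|+3|u-1|$. In both problems, therefore,
\begin{equation}\label{eq:growth}
\gamma(x)\ge\tfrac1{19}\sum_i\|x_i-x_i^*\|^2\qquad(x\in X).
\end{equation}

Let $K_i$ be a fixed ball about the origin of the Sobolev space $H^4((-2,2)^2)$ that contains the block function. This space embeds in $C^2([-2,2]^2)$. Hence $K_i$ is of kernel type, and its members have $L$-Lipschitz gradients for some constant $L$.

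Take $\kappa=10$, and choose $\zeta>0$ with $22L\zeta^2\le1/19$. In block $i$, split squares into four as long as their side $\Delta$ exceeds $\zeta$ times the larger of $\sqrt{\epsilon/N}$ and their distance to $x_i^*$. Only $O(1)$ squares of each size are split, so the vertices form a set $S_i^*$ of $O(\log(N/\epsilon))$ points.

Suppose $h\in10K$ agrees with $f$ on $S^*$. Then $h_i-f_i$ has an $11L$-Lipschitz gradient and vanishes at the vertices. Taylor's formula on the final square containing $x_i$ gives
\[
|h_i(x_i)-f_i(x_i)|\le22L\Delta^2\le\tfrac1{19}\bigl(\|x_i-x_i^*\|^2+\epsilon/N\bigr).
\]
By \eqref{eq:growth}, $S^*$ is a $(10,\epsilon)$-certificate. Algorithm~\ref{alg:general} thus certifies global $\epsilon$-optimality in parallel time $O(\log^2(N/\epsilon))$. Algorithm~\ref{alg:par} does so in expected parallel time $O(\log N\,\log^3(N/\epsilon))$. Neither algorithm is told $x^*$ or \eqref{eq:growth}.

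\subsection{Nonsmooth consensus training}

On a box of weights, the local losses of the ReLU network in \cite{ft2025} are Lipschitz functions of ten variables. Given valid bounds on their values and Lipschitz constants, Theorem~\ref{thm:explicit} and Lemma~\ref{lem:raise} apply. For any fixed margin above $1$, the expected parallel time of Algorithm~\ref{alg:par} is within a factor $O(\Lambda^3\log(2N))$ of the best certificate. No relation between a sampling radius and a subgradient is assumed.

\section{Conclusion}\label{sec:conclusion}

For coupled black boxes in known bounded, convex, symmetric classes, a certified $\epsilon$-solution costs at most a logarithmic factor more than the best $(\kappa,\epsilon_0)$-certificate whenever $(\kappa-3)\epsilon>2\epsilon_0$. The factor does not depend on the coupling, the block dimensions or the way evaluations are priced. When the inequality is strictly reversed, no factor works for all classes. For kernel blocks and the total count, an explicit sampling rule covers the whole region.

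Three questions remain. The first is the behavior on the boundary $(\kappa-3)\epsilon=2\epsilon_0$. The second is whether an explicit method can match the single logarithm of Theorem~\ref{thm:main} in parallel time. The third is what can be guaranteed when the acquisition problems are solved only approximately, for example by ADMM.

\end{document}
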